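# The minimum simulation horizon of black-box terminal costs for NMPC of incrementally ISS systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note asks how much simulation a terminal cost needs in order to make Nonlinear Model Predictive Control (NMPC) stabilizing for all exponentially incrementally Input-to-State Stable (δISS) systems with overshoot $\mu$, rate $\lambda$ and arbitrary input gain. Bonassi, La Bella, Farina and Scattolini showed that a suitably weighted simulation of $M$ steps suffices, at every prediction horizon $N$, when $\mu\lambda^{M+1}<1$. We prove a converse for every terminal cost that is computed deterministically by $M$ rounds of model calls, dominates the state cost, and has a Lipschitz square root. The calls may run in parallel, return derivatives, and follow an offline phase. If $\mu\lambda^{N+M}>1$ and the state dimension is large enough, some system of the class fails to converge in closed loop. The known threshold is therefore sharp at $N=1$. For fixed $\lambda$ and large $\mu$, we also determine within $O(\ln\mu)$ the prediction horizon from which $M$ rounds allow a guarantee valid in every dimension. Two rounds below the threshold, this horizon is asymptotically as long as without a terminal cost. A weaker bound, for terminal costs that are control Lyapunov functions, holds already with two states.

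## 1 Introduction

The stability of NMPC is usually obtained from a terminal cost that is a control Lyapunov function [12]. When the model is a simulator or a recurrent neural network, such a function is seldom available in closed form. A common substitute, due to Magni et al. [11], is the cost of simulating the model for $M$ further steps under a known control law. These steps are sequential, and they are repeated at every evaluation of the objective.

Several sufficient conditions on $M$ are known. Köhler and Allgöwer [9] gave explicit conditions on $(N,M)$ and identified the tail length from which the simulated cost is a relaxed control Lyapunov function. Köhler, Zeilinger and Grüne [10] refined the horizon bounds by linear programming, and Perez et al. [14] studied weighted tails that are optimized online. For exponentially δISS systems, Bonassi et al. [3] gave a design that uses only the constants $\mu$ and $\lambda$. With a large terminal weight, it is stabilizing at every $N$ as soon as $\mu\lambda^{M+1}<1$. In their example, the certified constants and the chosen weights require $M\ge440$, which they consider excessive.

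Less is known in the other direction. Grüne [7] constructed systems showing that his horizon estimates are sharp without a terminal cost, and [8,10] give the worst-case decrease of the value function for terminal costs with prescribed constants. Exact conditions for cost descent in a given MPC problem appear in [1]. These results do not exclude a better way of computing the terminal cost, for instance one that uses Jacobians, parallel simulations or offline training. Nor do lower bounds for approximating value functions [16], since a stabilizing terminal cost need not approximate the cost-to-go.

We prove lower bounds that hold for all such procedures, provided that they are deterministic, memoryless and regular in the sense of Section 2. For guarantees valid in every state dimension and for every input gain, the results are as follows.

- The threshold of [3] cannot be lowered by a single step if every $N$ is to be allowed, apart from the undecided case $\mu\lambda^{M+1}=1$.
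- For fixed $\lambda$ and large $\mu$, removing two steps raises the smallest possible prediction horizon from $1$ to $(1+o(1))\Gamma\ln\Gamma$, where $\Gamma=\mu^2\lambda^2/(1-\lambda^2)$. A horizon of this size already suffices without a terminal cost [8,10].

To our knowledge, these are the first lower bounds on the number of model calls that a stabilizing terminal cost requires. The proof borrows two ideas. Chains of hidden random directions come from lower bounds in optimization [13,2,4,5], and the worst-case sequence of stage costs comes from [7,8,10]. The new steps are to locate a transition along which an arbitrary terminal cost increases, and to turn it into a closed-loop failure without changing $\mu$, $\lambda$ or the answers that the procedure has received.

Section 2 defines the admissible terminal costs, and Section 3 states the horizon bounds. Section 4 treats systems of low order. Section 5 evaluates the bounds for the constants of [3], and Section 6 concludes. All proofs are in the Appendix.

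### Notation

The Euclidean norm is $\|\cdot\|$, and $v'$ is the transpose of $v$. The $k$-th iterate of a map $f$ is $f^k$. We write $\ln_+t=\ln\max\{1,t\}$, and $\mathrm{sat}_{[0,a]}$ for the projection of $\mathbb R$ onto $[0,a]$.

## 2 Control problem

Fix $\mu>1$ and $\lambda\in(0,1)$. We consider systems

$$x_{k+1}=\varphi(x_k,u_k),\qquad x_k\in\mathbb R^n,\quad u_k\in[-1,1],\qquad\varphi(0,0)=0,\tag{1}$$

and we write $f=\varphi(\cdot,0)$.

**Definition 1 (Exponential δISS).** The class $\mathcal S_n$ consists of the systems (1) for which there is a $\gamma\in\mathcal K_\infty$ such that any two trajectories satisfy, for all $k\ge1$,

$$\|x_k-\tilde x_k\|\le\mu\lambda^k\|x_0-\tilde x_0\|+\gamma\Big(\max_{t<k}|u_t-\tilde u_t|\Big).\tag{2}$$

Fix $R>0$ and $N\ge1$. At the measured state $x_0$, the controller minimizes

$$\sum_{t=0}^{N-1}\big(\|x_t\|^2+Ru_t^2\big)+V(x_N)\tag{3}$$

subject to (1), and applies the first input. It is *stabilizing* if the origin is globally asymptotically stable, whichever minimizers are applied. This is the setting of [3] with a scalar input, state weight $Q=I$ and an exact state estimate.

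With terminal weight $S=sI$, the terminal cost and the condition of [3, Theorem 1] are

$$V(x)=s\sum_{k=0}^{M}\|f^k(x)\|^2,\qquad\mu^2\lambda^{2(M+1)}<1-\frac1s.\tag{4}$$

The condition gives $V(f(x))\le V(x)-\|x\|^2$, and hence stability for every $N$. It can be met by some $s$ exactly when $M\ge\lfloor m\rfloor$, where

$$m=\frac{\ln\mu}{\ln(1/\lambda)}.$$

### 2.1 Admissible terminal costs

A *call* at a point $(z,u)$ returns the germ of $\varphi$ at that point. In particular, it returns $\varphi(z,u)$ and all derivatives that exist there.

**Definition 2 (Terminal rule).** A terminal rule on $\mathbb R^n$, of depth $M\ge0$ and width $P\ge1$, is a deterministic procedure with two phases.

1. Offline, it makes at most $P$ calls, each chosen from the previous answers.
2. Given a state $x$, it makes $M$ rounds of at most $P$ calls each and returns a number $V_\varphi(x)$. The points of each round, and the output, are arbitrary functions of $x$ and of the answers received earlier.

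The rule is defined for every sequence of answers, and it may depend on $n,\mu,\lambda,N$ and $R$.

**Definition 3 (Regularity).** A rule is $L$-regular if, for every $\varphi\in\mathcal S_n$, we have $V_\varphi(0)=0$ and $V_\varphi(x)\ge\|x\|^2$, and $\sqrt{V_\varphi}$ is $L$-Lipschitz.

The inequality asks that the last predicted state be penalized at least as much as the others. It excludes, for example, the choice $N=1$, $V=0$, which leaves the system in open loop. Regularity also ensures that (3) has a minimizer. The cost (4) has depth $M$ and width $1$, and it is regular with $L^2=s\mu^2/(1-\lambda^2)$.

### 2.2 Problem statement

Call $(N,M)$ *achievable* if there are $P$ and $L$ such that, for every $n$, some $L$-regular rule of depth $M$ and width $P$ makes (3) stabilizing for all $\varphi\in\mathcal S_n$. By (4), every pair with $M\ge\lfloor m\rfloor$ is achievable.

**Problem 1.** Determine $N^\star(M)$, the least $N_0\ge1$ such that $(N,M)$ is achievable for all $N\ge N_0$.

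## 3 Horizon bounds

Define

$$\theta_M=\lambda\mu^{1/(M+1)},\qquad\kappa_M=\max\{0,\,1-\theta_M^{-2}\},\qquad\Gamma=\frac{\mu^2\lambda^2}{1-\lambda^2},$$

$$\Gamma_k=1+\mu^2\sum_{i=1}^k\lambda^{2i},\qquad\Pi_k=\Gamma_k\prod_{i=1}^k\Big(1-\frac1{\Gamma_i}\Big).$$

The number $\kappa_M$ is positive exactly when $M+1<m$.

**Theorem 1.** *Suppose that*

$$\text{(a)}\quad N+M<m\qquad\text{or}\qquad\text{(b)}\quad\kappa_M\Pi_{N-1}>1.$$

*There is a constant $C=C(\mu,\lambda,N,M)$ with the following property. For every $L$-regular rule of depth $M$ and width $P$ in dimension $n\ge C\ln^2(2PL)$, there are a system $\varphi\in\mathcal S_n$ and an initial state from which the closed loop stays bounded away from the origin, whichever minimizers are applied. They can be chosen so that the initial state lies in any prescribed neighborhood of the origin. In particular, $(N,M)$ is not achievable.*

*Proof.* See Appendices A.1–A.3.

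Thus the failure persists even if the width and the Lipschitz constant grow like $e^{o(\sqrt n)}$. Its mechanism is indefinite postponement. The rule cannot tell where a chain of growing states ends, so its value must increase somewhere along the chain. The optimizer avoids that increase by delaying its plan, and it faces the same choice at the next instant.

Taking $N=1$ in case (a) and comparing with (4) gives the following.

**Corollary 1.** *Suppose that $m$ is not an integer. Then $(N,M)$ is achievable for every $N\ge1$ if and only if $M\ge\lfloor m\rfloor$.*

If $m$ is an integer, this question remains open for the single depth $M=m-1$.

Case (b) is nearly attained by a simulation with geometric weights, of the kind used in converse Lyapunov constructions (cf. [6]).

**Proposition 1.** *Let $B=\Gamma+2$ and $L^2=B^2(M+1)\mu^2$. Let $k_0$ be the least positive integer with $L^2\mu^2\lambda^{2k_0}\le1$. The terminal cost*

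$$V(x)=B^2\sum_{k=0}^M\theta_M^{-2k}\|f^k(x)\|^2\tag{5}$$

*is given by an $L$-regular rule of depth $M$ and width $1$. It makes (3) stabilizing for all $\varphi\in\mathcal S_n$ whenever*

$$N\ge B\ln_+(\kappa_MB)+k_0+2.$$

*Proof.* See Appendix A.4.

Together, the two results solve Problem 1 up to a logarithmic additive term.

**Theorem 2.** *Fix $\lambda$ and let $\mu\to\infty$. Uniformly in $M\ge0$,*

$$N^\star(M)=\Gamma\ln_+(\kappa_M\Gamma)+O(\ln\mu).\tag{6}$$

*Moreover, there is a constant $C_\lambda$ such that, for large $\mu$ and all $M\le\lfloor m\rfloor-2$, no pair $(N,M)$ with*

$$N\le\Gamma(\ln\Gamma-\ln\ln\Gamma-C_\lambda)$$

*is achievable.*

*Proof.* See Appendix A.5.

Hence $N^\star(M)=1$ for $M\ge\lfloor m\rfloor$, while $N^\star(M)=(1+o(1))N^\star(0)$ for all $M\le\lfloor m\rfloor-2$. To leading order, the whole worst-case benefit of the simulation comes from its last two steps.

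**Remark 1 (Scope).** The systems in Theorem 1 are Lipschitz but not smooth, and their gain $\gamma$ is linear with a large slope. They are admissible because condition (4) does not involve $\gamma$. A known gain can be exploited by increasing $R$ [10, Remark 4]. The theorem does not cover terminal constraints, controllers with memory, or terminal costs defined by an exactly solved inner optimization.

## 4 Application to systems of low order

Theorem 1 needs a large state dimension. For terminal costs that support the usual Lyapunov argument, a constant fraction of the threshold is necessary already in the plane. Here we count individual calls rather than rounds, and regularity is not required.

**Proposition 2.** *Let $n\ge2$. Consider a rule that makes at most $q$ calls in total, including offline calls, and uses only the values of $\varphi$. Suppose that for every $\varphi\in\mathcal S_n$ and $x\ne0$ there is a $u$ with $V_\varphi(\varphi(x,u))<V_\varphi(x)$. Then*

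$$2q+1>\frac{\pi}{\pi+1}\,m.$$

*Proof.* See Appendix A.6.

The cost (4) meets this requirement with $q=\lfloor m\rfloor$. The number of calls needed is therefore of order $m$ for large $m$, in every dimension $n\ge2$. Proposition 2 concerns the decrease condition only, and does not assert closed-loop failure.

## 5 Numerical results

We evaluate the bounds for the constants in the example of [3], where $n=7$ and $\mu=\sqrt7$.

The certified rate $\lambda=0.997$ gives $m\approx323.8$. A larger terminal weight reduces the reported requirement $M\ge440$ to $M\ge323$. By Theorem 1, an achievable pair needs $M\ge323$ when $N=1$, and $M\ge304$ at the horizon $N=20$ used in [3]. In dimension seven itself, Proposition 2 shows that the decrease condition needs at least $123$ evaluations of the model.

The numerically estimated rate $\lambda=0.9$ gives $m\approx9.23$. Cases (a) and (b) together exclude the following horizons.

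| Depth $M$ | 0 | 2 | 4 | 5 | 6 | 8 | $\ge9$ |
|---|---|---|---|---|---|---|---|
| Excluded $N$ | 1–89 | 1–63 | 1–40 | 1–27 | 1–3 | 1 | none |

These figures concern guarantees based on $(\mu,\lambda)$ alone, and further structure can avoid them. For instance, if $\|f(x)\|_\infty\le\lambda\|x\|_\infty$ is known, as under the weight conditions for gated recurrent units used in [3], then $n\|x\|_\infty^2/(1-\lambda^2)$ satisfies the decrease condition without any simulation.

## 6 Conclusions

Among regular black-box terminal costs that must work in every dimension and at every prediction horizon, the simulation of Bonassi et al. with a large terminal weight has the least possible depth, provided that $m$ is not an integer. For shorter simulations, the required prediction horizon was determined within $O(\ln\mu)$ at fixed $\lambda$. The exact threshold in fixed dimension, and the effect of a known bound on the input gain, are left open.

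## Appendix A. Proofs

### A.1 A family of δISS systems

Fix an integer $\ell\ge M+1$ such that $\rho=\lambda\mu^{1/\ell}>1$, a number $\vartheta\in(1,\rho^2)$, and a scale $\eta>0$. Set

$$\delta=\frac{1-\sqrt\vartheta/\rho}{5},\qquad\rho_1=\rho\,\frac{1-2\delta}{1+\delta}>1,\qquad a_i=\frac\eta\delta\,\rho_1^i,$$

$$T=\lceil\delta^{-1}\ln(2L)\rceil,\qquad K=2\ell+T.$$

The state is $x=(\xi,\zeta)$. The part $\xi$ has blocks $\xi^0,\dots,\xi^K\in\mathbb R^d$, and $\zeta=(p,h,\omega)\in\mathbb R^N\times\mathbb R\times\mathbb R$. Any remaining coordinates are mapped to zero and are omitted.

Given unit vectors $e_0,\dots,e_K\in\mathbb R^d$, define for $0\le i<K$

$$\psi_i(\xi)=\mathrm{sat}_{[0,a_{i+1}]}\Big(\frac{\rho}{1+\delta}\big(e_i'\xi^i-\delta\|\xi^i\|-\eta\big)\Big).$$

For $I\subseteq\{0,\dots,K-1\}$, let $F_I(\xi)$ have block $i+1$ equal to $\psi_i(\xi)e_{i+1}$ for each $i\in I$, and all other blocks zero. Let $y_i$ have block $i$ equal to $a_ie_i$, and all other blocks zero. Since $\delta a_i\ge\eta$,

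$$F_I(0)=0,\qquad F_I(y_i)=y_{i+1}\quad(i\in I).$$

We use systems of the form

$$\begin{aligned}\xi^+&=\chi(u)F_I(\xi)+b_\xi(u),&p^+&=b_p(u),\\ h^+&=\lambda\max\{|h|,\ \mu\|p-c(u)\|\}+b_h(u),\qquad&\omega^+&=\Omega(u).\end{aligned}\tag{7}$$

The triple $(\chi,c,b)$, with $b=(b_\xi,b_p,b_h)$, is the *mode* selected by $u$. The mode $(1,0,0)$ is called *idle*. We write $\varphi_I$ for the system in which every input selects the idle mode and $\Omega=0$.

**Lemma 1.** *Let $I$ consist of $\ell$ consecutive indices. Let $\chi,c,b,\Omega$ be Lipschitz, with $0\le\chi\le1$, and let $u=0$ select the idle mode and $\Omega=0$. Then (7) belongs to $\mathcal S_n$.*

*Proof.* Clearly $\varphi(0,0)=0$. Consider two trajectories with the same inputs, and denote their difference by $\Delta$.

Each $\psi_i$ is $\rho$-Lipschitz in $\xi^i$. At each step, a difference in block $i\in I$ therefore moves to block $i+1$ with gain at most $\rho$, and differences in the other blocks disappear. Hence $\Delta\xi_k=0$ for $k>\ell$, while for $k\le\ell$

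$$\|\Delta\xi_k\|\le\rho^k\|\Delta\xi_0\|\le\mu\lambda^k\|\Delta\xi_0\|.$$

For $k\ge1$ we have $\Delta p_k=0$ and $\Delta\omega_k=0$, and

$$|\Delta h_k|\le\lambda^k\max\{|\Delta h_0|,\ \mu\|\Delta p_0\|\}\le\mu\lambda^k\|\Delta\zeta_0\|.$$

Adding squares gives (2) for equal inputs.

Since $F_I$ is bounded, (7) is Lipschitz in $u$ with a constant $G$ independent of $x$. Changing the inputs one at a time gives (2) with $\gamma(r)=G\mu r/(1-\lambda)$. ∎

### A.2 A transition along which the terminal cost increases

**Lemma 2.** *Let $0\in Z\subseteq\mathbb R^{N+2}$. Consider an $L$-regular rule of depth $M$ and width $P$ in dimension $n\ge C\ln^2(2PL)$, for a suitable $C$ depending only on $\delta,\ell,N$. There exist $d$, unit vectors $e_i$, an index $j$, a point $\zeta^\star\in Z$, a number $v\in(0,L^2a_K^2]$ and a finite set $U_0\ni0$ of inputs with the following property.*

*Let $I=\{j+M+1-\ell,\dots,j+M\}$. If $\varphi\in\mathcal S_n$ agrees with $\varphi_I$ for all $u$ outside a closed interval disjoint from $U_0$, then*

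$$V_\varphi(y_j,\zeta^\star)=v,\qquad V_\varphi(y_{j+1},\zeta)\ge\vartheta v\quad\text{for all }\zeta\in Z.\tag{8}$$

*Proof.* For each $j\in\{\ell,\dots,\ell+T\}$, choose a maximal $(\delta a_j/L)$-separated subset $Z_j\ni0$ of $\{\zeta\in Z:\|\zeta\|\le La_j\}$. Comparing volumes gives $|Z_j|\le(1+2L^2/\delta)^{N+2}$. Draw the $e_i$ independently and uniformly from $\{\pm d^{-1/2}\}^d$.

*Step 1: what the rule can see.* Put $I(j,t)=\{j,\dots,j+t-1\}$, so that $I(j,0)=\emptyset$, and regard the offline phase as round $0$. For $\zeta\in Z_j$, define the *ideal run* of the rule at $(y_j,\zeta)$ by answering the calls of round $t$ with the system $\varphi_{I(j,t)}$.

By induction, the points called in round $t$ depend only on the $e_i$ with $i\in I(j,t)$. Let $z^i$ be block $i$ of such a point, with $i\notin I(j,t)$. It is independent of $e_i$, so Hoeffding's inequality gives

$$\Pr\big(e_i'z^i>\delta\|z^i\|\big)\le e^{-d\delta^2/2}.$$

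Over all ideal runs, the number of these events is at most

$$(T+1)(1+2L^2/\delta)^{N+2}(M+1)P(K+1).$$

For some $d=O(\ln(2PL))$, the union bound is below one. Fix vectors $e_i$ for which none of the events occurs. The dimension used is $(K+1)d+N+2\le C\ln^2(2PL)$.

Because of the offset $\eta$, every $\psi_i$ with $i\notin I(j,t)$ now vanishes in a neighborhood of each point called in round $t$. By induction on the calls, the ideal run at $(y_j,\zeta)$ is the actual run on $\varphi_I$ for every $I\supseteq I(j,M)$.

Let $U_0$ consist of $0$ and all inputs called in the ideal runs. Modifying $\varphi_I$ on a closed input interval disjoint from $U_0$ changes none of the answers.

*Step 2: selection of $j$.* Let $w_j^2$ be the least output of the ideal runs at $(y_j,\zeta)$, $\zeta\in Z_j$, with $w_j\ge0$. By Step 1 and Lemma 1, these are actual runs on a member of $\mathcal S_n$. Regularity and $0\in Z_j$ then give

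$$a_j\le w_j\le La_j.$$

Hence $w_{\ell+T}/w_\ell\ge\rho_1^T/L$, and some $j<\ell+T$ satisfies

$$w_{j+1}\ge\rho_1L^{-1/T}w_j\ge\rho_1(1-\delta)w_j.$$

Fix this $j$, set $v=w_j^2$, and let $\zeta^\star\in Z_j$ attain this value. The set $I$ of the statement contains both $I(j,M)$ and $I(j+1,M)$. Thus, for $\varphi$ as in the statement, $V_\varphi(y_j,\zeta^\star)=v$ and $V_\varphi(y_{j+1},\zeta)\ge w_{j+1}^2$ for $\zeta\in Z_{j+1}$.

*Step 3: from $Z_{j+1}$ to $Z$.* Let $\zeta\in Z$. If $\|\zeta\|>La_{j+1}$, then $\sqrt{V_\varphi(y_{j+1},\zeta)}\ge\|\zeta\|>w_{j+1}$. Otherwise, $\zeta$ lies within $\delta a_{j+1}/L$ of $Z_{j+1}$, and

$$\sqrt{V_\varphi(y_{j+1},\zeta)}\ge w_{j+1}-\delta a_{j+1}\ge(1-\delta)w_{j+1}.$$

Since $\rho_1(1-\delta)^2\ge\rho(1-5\delta)=\sqrt\vartheta$, this proves (8). ∎

### A.3 Proof of Theorem 1

**Assigning modes to inputs.** Suppose that Lemma 2 has been applied. Suppose also that numbers $H,\varepsilon>0$ are given, together with a finite list of modes that includes idle and has $\chi\in\{0,1\}$. Choose a nondegenerate closed interval $D\subset(0,1)$, disjoint from $U_0$, on which $NRu^2<\varepsilon$. Inputs outside $D$ select the idle mode and $\Omega=0$.

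As $u$ runs through $D$, first raise $\Omega$ from $0$ to $H$ in the idle mode. For each further listed mode, move linearly to that mode at $\Omega=H$, lower $\Omega$ to $0$, and raise it again. Finally, return to idle at $\Omega=H$ and lower $\Omega$ to $0$.

These functions can be taken piecewise linear. The resulting system $\varphi$ belongs to $\mathcal S_n$ by Lemma 1, and it satisfies (8). It has two further properties.

- **(P1)** Any sequence of at most $N$ listed modes, with any values of $\Omega$ in $[0,H]$, can be produced at a total input cost below $\varepsilon$.
- **(P2)** An input sequence that selects an unlisted mode costs at least $H^2$. Indeed, one of $\omega_1,\dots,\omega_N$ then equals $H$, and $V_\varphi(x)\ge\|x\|^2$.

The initial value $\omega_0$ affects no later state, so we omit its constant contribution to the cost.

**Case (a).** Take $\ell=N+M$, so that $\rho>1$, and $\vartheta=\rho$. Apply Lemma 2 with $Z=\{(0,0,\omega):\omega\ge0\}$, and write $\zeta^\star=(0,0,\omega^\star)$. The first index of $I$ is $i=j-N+1$.

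The listed modes are idle and *reset*, which has $\chi=0$, $c=0$ and $b=(y_i,0,0)$. Set

$$A=a_i^2+\sum_{t=0}^{N-2}a_{i+t}^2+v,\qquad\varepsilon=\min\{(\vartheta-1)v,\ a_{i+1}^2-a_i^2\},\qquad H^2=A+\varepsilon.$$

Note that $\omega^\star\le\sqrt v\le H$.

Start at $(y_i,0,0,\omega_0)$. Under listed modes, $p$ and $h$ remain zero. Consider one reset followed by $N-1$ idle steps, with $\Omega=\omega^\star$ at the last of these $N$ steps and $\Omega=0$ before. This sequence ends at $(y_j,\zeta^\star)$, and by (P1) it can be produced at a cost below $A+\varepsilon$. By (P2), an optimal sequence therefore uses only listed modes.

Suppose that an optimal sequence begins with idle. If it contains no reset, it ends with $\xi_N=y_{j+1}$ and $\zeta_N\in Z$. By (8), its cost is at least

$$\sum_{t=0}^{N-1}a_{i+t}^2+\vartheta v\ge A+\varepsilon,$$

a contradiction.

If instead its first reset occurs at time $t\ge1$, replace the first $t$ inputs by resets with $\Omega=0$. The states from time $t+1$ on are unchanged. The state cost falls by at least $a_{i+1}^2-a_i^2$, and the input cost rises by less than $\varepsilon$. This is again a contradiction.

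Every optimal sequence thus begins with a reset. The next state has the form $(y_i,0,0,\omega)$, and the argument repeats. Hence $\|x_k\|\ge a_i>0$ at all times.

**Case (b).** Here $\theta_M>1$, and $N\ge2$ because $\Pi_0=1$. Take $\ell=M+1$, so that $\rho=\theta_M$. Choose $\vartheta\in(1,\theta_M^2)$ with

$$(1-1/\vartheta)\,\Pi_{N-1}>1.\tag{9}$$

Apply Lemma 2 with $Z=\mathbb R^N\times[0,\infty)^2$, and write $\zeta^\star=(p^\star,h^\star,\omega^\star)$. Set $A_{N-1}=\vartheta v$ and, for $k=N-2,\dots,0$,

$$A_k=\frac{A_{k+1}}{1-1/\Gamma_{N-1-k}},\qquad r_k=A_k-A_{k+1}=\frac{A_k}{\Gamma_{N-1-k}}.$$

By (9), $r_0=\vartheta v/\Pi_{N-1}<(\vartheta-1)v$. Put $\varepsilon=(\vartheta-1)v-r_0$ and $H^2=A_0$. Again $\omega^\star\le\sqrt v\le H$.

Choose mutually orthogonal vectors $p^{(0)},\dots,p^{(N-2)}\in\mathbb R^N$ with $\|p^{(k)}\|^2=r_k$. Fix the sign of the last one so that $(p^\star)'p^{(N-2)}\le0$. The listed modes all have $\chi=1$, and are as follows.

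| Mode | $c$ | $(b_\xi,b_p,b_h)$ |
|---|---|---|
| idle | $0$ | $(0,0,0)$ |
| wait | $p^{(0)}$ | $(0,p^{(0)},0)$ |
| step $k$, for $0\le k<N-2$ | $p^{(k)}$ | $(0,p^{(k+1)},0)$ |
| step $N-2$ | $p^{(N-2)}$ | $(y_j,p^\star,h^\star)$ |

Start at $(0,p^{(0)},0,\omega_0)$. Consider the sequence wait, step $0$, …, step $N-2$, with $\Omega=\omega^\star$ at the last step and $\Omega=0$ before. It keeps $h=0$ up to time $N-1$ and ends at $(y_j,\zeta^\star)$. By (P1), it can be produced at a cost below

$$r_0+\sum_{k=0}^{N-2}r_k+v+\varepsilon=A_0.$$

We claim that every sequence not beginning with wait costs at least $A_0$. By (P2), it suffices to consider listed modes. There are two possibilities.

*First, some input $u_k$ with $k\le N-2$ does not select step $k$.* Take the least such $k$. Then $p_t=p^{(t)}$ for $t\le k$. Moreover, $c(u_k)$ is orthogonal to $p^{(k)}$; for $k=0$ this uses that wait is excluded. Since $b_h\ge0$ in every listed mode,

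$$h_{k+t}\ge\mu\lambda^t\sqrt{r_k},\qquad1\le t\le N-k.$$

The cost is therefore at least

$$\sum_{t<k}r_t+\Gamma_{N-k}\,r_k\ge(A_0-A_k)+A_k=A_0.$$

*Second, the sequence begins with steps $0,\dots,N-2$.* The states $x_0,\dots,x_{N-2}$ then cost at least $A_0-\vartheta v$, and we have $\xi_{N-1}=y_j$ and $p_{N-1}=p^\star$. If the last input selects step $N-2$ again, the choice of sign gives

$$V_\varphi(x_N)\ge h_N^2\ge\mu^2\lambda^2\|p^\star-p^{(N-2)}\|^2\ge(\Gamma_1-1)r_{N-2}=\vartheta v.$$

Any other listed mode gives $\xi_N=y_{j+1}$ and $\zeta_N\in Z$, so $V_\varphi(x_N)\ge\vartheta v$ by (8). The claim follows.

Every optimal sequence thus begins with wait. The next state has the form $(0,p^{(0)},0,\omega)$, and the argument repeats. Hence $\|x_k\|^2\ge r_0>0$ at all times.

In both cases, the initial state with $\omega_0=0$ has norm at most $\sqrt\vartheta\,La_K$. This bound is proportional to $\eta$, which is arbitrary and does not affect the dimension. ∎

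### A.4 Proof of Proposition 1

We use the relaxed dynamic programming argument of [15,10]. Since $\theta_M\ge\lambda$, each map $\theta_M^{-k}f^k$ is $\mu$-Lipschitz, which gives regularity. Since $\theta_M^{M+1}=\mu\lambda^{M+1}$,

$$V(f(x))=\theta_M^2\Big(V(x)-B^2\|x\|^2+B^2\theta_M^{-2(M+1)}\|f^{M+1}(x)\|^2\Big)\le\theta_M^2V(x).$$

Let $W_k$ be the optimal value of (3) at horizon $k$, with $W_0=V$. The zero input gives $W_1\le(\theta_M^2+B^{-2})W_0$. Thus $(1-\alpha_0)W_1\le W_0$, where

$$\alpha_0=1-\frac{1}{\max\{1,\theta_M^2\}+B^{-2}}\le\kappa_M+B^{-2}.$$

The zero input also gives, for $k\ge k_0$,

$$\|x\|^2\le W_k(x)\le(\Gamma_{k-1}+L^2\mu^2\lambda^{2k})\|x\|^2\le B\|x\|^2.\tag{10}$$

Suppose that $(1-\alpha_k)W_{k+1}\le W_k$ with $\alpha_k\in(0,1)$. The Bellman equation yields

$$W_{k+1}(x)\ge\alpha_k\|x\|^2+(1-\alpha_k)W_{k+2}(x).$$

We may therefore always take $\alpha_{k+1}=\alpha_k$. When $k+2\ge k_0$, (10) allows $\alpha_{k+1}=(1-1/B)\alpha_k$. The assumption on $N$ now gives

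$$B\alpha_{N-1}\le(\kappa_MB+1/B)\,e^{-(N-k_0)/B}\le(1+1/B)\,e^{-2/B}<1.$$

Along the closed loop, $W_N(x)\ge\|x\|^2+(1-\alpha_{N-1})W_N(x^+)$. Hence

$$W_N(x^+)\le\frac{1-1/B}{1-\alpha_{N-1}}\,W_N(x).$$

The factor is below one, and (10) gives global exponential stability. ∎

### A.5 Proof of Theorem 2

If $M+1>m$, then $\kappa_M=0$ and $N^\star(M)=1$, so (6) holds. Assume that $M+1\le m$.

*Upper bound.* In Proposition 1 we have $k_0=O(\ln\mu)$, and

$$B\ln_+(\kappa_MB)\le(\Gamma+2)\big(\ln_+(\kappa_M\Gamma)+2/\Gamma\big)=\Gamma\ln_+(\kappa_M\Gamma)+O(\ln\mu).$$

*Lower bound.* We may assume that $\kappa_M\Gamma>1$. Put $c_\lambda=\sum_{i\ge1}\lambda^{2i}/(1-\lambda^{2i})$. Since $\Gamma_i-1=\Gamma(1-\lambda^{2i})$,

$$-\sum_{i=1}^k\ln\Big(1-\frac1{\Gamma_i}\Big)\le\sum_{i=1}^k\frac1{\Gamma_i-1}\le\frac{k+c_\lambda}{\Gamma}.$$

Let $k_1=O(\ln\mu)$ be the least positive integer with $\Gamma\lambda^{2k_1}\le1$. For $k\ge k_1$ we have $\Gamma_k\ge\Gamma$, and so $\Pi_k\ge\Gamma e^{-(k+c_\lambda)/\Gamma}$. Consequently,

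$$\kappa_M\Pi_k>1\qquad\text{whenever}\qquad k_1\le k<X:=\Gamma\ln(\kappa_M\Gamma)-c_\lambda.\tag{11}$$

If $X>k_1$, apply case (b) of Theorem 1 with $N-1$ the largest integer below $X$. This gives $N^\star(M)\ge X$. In every case, then, $N^\star(M)\ge X-k_1$, which proves (6).

*All shorter horizons.* Let $M\le\lfloor m\rfloor-2$. Then $\theta_M=\lambda^{1-m/(M+1)}\ge\lambda^{-1/m}$. Thus $\kappa_M\ge1-\lambda^{2/m}$, and this lower bound is of order $1/\ln\Gamma$. For large $\mu$ it follows that

$$X\ge\Gamma(\ln\Gamma-\ln\ln\Gamma-C_\lambda)>k_1,\qquad\kappa_M\Pi_1=\kappa_M\mu^2\lambda^2>1.$$

The identity

$$\frac{\Pi_{k+1}}{\Pi_k}=1+\frac{\mu^2\lambda^{2k+2}-1}{\Gamma_k}$$

shows that $\Pi_k$ first increases and then decreases. Together with (11), this gives $\kappa_M\Pi_k>1$ for all $1\le k<X$. Case (b) therefore excludes every $N$ with $2\le N\le X$, and case (a) excludes $N=1$. ∎

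### A.6 Proof of Proposition 2

Identify the first two coordinates with $\mathbb C$. All maps below ignore the input and the other coordinates, and send those coordinates to zero.

Put $\nu=2q+1$, $\alpha=\pi/\nu$ and $\sigma=\ln(1/\lambda)$. Suppose that the claimed bound fails, that is,

$$\nu\sigma(1+1/\pi)\le\ln\mu.$$

Let $g(z)=e^{\mathrm i\alpha}z$, and let $V_g$ be the output of the rule when its calls are answered by $g$. The orbits of $g$ are periodic, so some unit vector $y$ satisfies $V_g(g(y))\ge V_g(y)$.

Collect $y$ and the states called in these two runs. There are at most $\nu$ of them. For each one whose complex part is nonzero, with argument $\beta$, mark the arc $[\beta,\beta+\alpha]$. Enlarge the marked set to a finite union $E$ of arcs of total length $\pi$.

Let $w$ be a continuous, piecewise linear, $2\pi$-periodic function with slope $\sigma/\alpha$ on $E$ and slope $-\sigma/\alpha$ elsewhere. Define

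$$f(re^{\mathrm i\beta})=\lambda\,e^{w(\beta+\alpha)-w(\beta)}\,re^{\mathrm i(\beta+\alpha)}.$$

Then $f=g$ at every collected state.

With $\Lambda(\beta)=w(\beta+k\alpha)-w(\beta)$, the iterates are

$$f^k(re^{\mathrm i\beta})=\lambda^ke^{\Lambda(\beta)}re^{\mathrm i(\beta+k\alpha)}.$$

We have $\Lambda\le\nu\sigma$, and its derivative satisfies $|\dot\Lambda|\le2\nu\sigma/\pi$. The map $f^k$ is continuous, and it is smooth off finitely many rays. In orthonormal polar frames, its Jacobian is

$$\lambda^ke^{\Lambda}\begin{pmatrix}1&\dot\Lambda\\0&1\end{pmatrix}.$$

The triangular matrix has norm $\exp(\operatorname{arsinh}(|\dot\Lambda|/2))\le e^{|\dot\Lambda|/2}$. Hence $f^k$ has Lipschitz constant at most $\lambda^ke^{\nu\sigma(1+1/\pi)}\le\mu\lambda^k$.

It follows that $\varphi(x,u)=f(x)$ belongs to $\mathcal S_n$. Both runs receive the same answers from $\varphi$ as from $g$, and $f(y)=g(y)$. Therefore $V_\varphi(\varphi(y,u))\ge V_\varphi(y)$ for every $u$, contradicting the hypothesis. ∎
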